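# Volume Growth and Large-Dispersion Asymptotics for Riemannian Gaussian Distributions on Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient-affine Riemannian Gaussian on $p\times p$ correlation matrices is nearly Euclidean at small dispersion. We ask what it becomes at large dispersion. For every fixed $p\ge3$ and fixed center, we determine the volume of large geodesic balls and the large-dispersion normalizing constant up to constant factors. The exponential rate is explicit and strictly smaller than that of the covariance cone. The polynomial factor jumps when $p-1$ is a triangular number. We also describe a diffuse draw. Its log-eigenvalues, divided by the squared dispersion, converge in probability to an explicit profile that does not depend on the center. Certain eigenvalue ratios agree up to stochastically bounded factors if and only if $p-1$ is not triangular. The proofs rest on a small-ball estimate for the diagonal of a randomly rotated real symmetric matrix.

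## 1 Introduction

A common way to weaken a prior is to increase its scale. On a curved space this need not produce a neutral distribution, because the mass moves toward the directions in which volume grows fastest. This paper identifies those directions for the open elliptope
$$
\mathcal C_p^+=\{C\in\mathbb S^p: C\succ0,\ \operatorname{diag}(C)=\mathbf 1\},
$$
where $\mathbb S^p$ is the space of real symmetric matrices. We use the quotient-affine (QA) metric of David and Gu (2019) and Thanwerdas and Pennec (2021), with distance $\rho$ and volume $\operatorname{vol}_{\rm QA}$.

You (2026) introduced the Riemannian Gaussian $\mathcal N^{\rm R}_{\rm QA}(\bar C,\sigma)$, whose density with respect to $\operatorname{vol}_{\rm QA}$ is
$$
Z(\bar C,\sigma)^{-1}\exp\{-\rho(C,\bar C)^2/(2\sigma^2)\}.
$$
That paper solves the case $p=2$ and expands $Z$ as $\sigma\downarrow0$. At large distances it gives an exponential upper bound on volume, with an unspecified rate. We ask which correlation matrices the model generates as $\sigma\to\infty$. An answer requires the true growth of volume.

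Related results concern spaces with more symmetry or other measures. On the covariance cone, the Gaussian normalizer reduces to an integral over eigenvalues (Said et al., 2017). Balls of unit-determinant covariance matrices have volume of order $r^{(p-2)/2}e^{Hr}$, with $H^2=p(p^2-1)/12$, by the growth formula for symmetric spaces (Knieper, 1997). The QA manifold has curvature of both signs (Thanwerdas and Pennec, 2022), and its volume element involves eigenvectors as well as eigenvalues. This volume element already occurs in the reference prior of Chang and Eaves (1990), and Kuketayev (2026) traces the metric tensor to Jennrich (1970). Hansen (2026) studies Euclidean volume and spectra on the elliptope in high dimension. To our knowledge, the growth rate of QA volume has not been determined for any $p\ge3$.

For fixed $p\ge3$ and a fixed center, we find this rate together with the exact polynomial correction. We deduce the order of $Z$, the propriety threshold for Laplace-type kernels, and the spectrum of a diffuse draw. The mechanism is that removing marginal scales cancels the $p-1$ *largest* log-eigenvalue gaps in the covariance volume element. In the dominant direction these gaps fill a staircase in the corner of the matrix. The staircase is complete exactly when $p-1$ is triangular.

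Section 2 expresses QA volume in spectral coordinates. Section 3 states the main results, and Section 4 gives the two estimates behind them. Section 5 discusses interpretation and limitations. All proofs are in the Supplementary Materials.

## 2 Quotient-affine volume in spectral coordinates

Throughout, $p\ge3$, $m=p-1$ and $d=p(p-1)/2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The relations $\lesssim$ and $\asymp$ hide positive constants that may depend on the dimension, on fixed auxiliary exponents, and on $\bar C$ when a center is present.

### 2.1 The quotient at unit determinant

The affine-invariant metric $\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}Y)$ makes the covariance cone a Riemannian product of the scalar direction and the manifold $\mathcal P$ of unit-determinant matrices. Let $\mathfrak a=\{a\in\mathbb R^p:\sum_i a_i=0\}$ act on $\mathcal P$ by
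$$
a\cdot\Sigma=e^{\operatorname{Diag}(a)/2}\,\Sigma\, e^{\operatorname{Diag}(a)/2}.
$$
The scalar direction is itself a marginal rescaling. Hence the map $\pi$ from covariance to correlation restricts to a Riemannian submersion $\mathcal P\to\mathcal C_p^+$, whose fibers are the orbits of this free and proper action.

Write $\Sigma=Ue^{\Lambda}U^T$, where $U$ is orthogonal, $\Lambda=\operatorname{Diag}(\lambda)$, and $\lambda$ lies in the cone $\mathfrak a_+$ of nonincreasing vectors in $\mathfrak a$. The distance from $\Sigma$ to $I$ is $|\lambda|$, and $\rho(C,I)$ is the minimum of $|\lambda|$ over the fiber of $C$. A *pair* is $e=(i,j)$ with $i<j$, and its *gap* is $\lambda_e=\lambda_i-\lambda_j$.

### 2.2 Integration along fibers

Let $u_1,\dots,u_p$ be the columns of $U$, and let $\circ$ denote the entrywise product. Define
$$
s_e=\sinh(\lambda_e/2),\qquad w_e=\sqrt2\,u_i\circ u_j,\qquad
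v=\det\Big(I+\sum_e s_e^2w_ew_e^T\Big)^{1/2},\qquad J(\lambda,U)=\frac{\prod_es_e}{v}.
$$
For $t\in\mathbb R^d$, let $T(t)$ be the symmetric matrix with zero diagonal and entries $t_e/\sqrt2$, so that $\|T(t)\|=|t|$. The symbol $\mathbb E_U$ denotes expectation under Haar measure.

**Lemma 1 (Spectral integration formula).** *Choose a point $\Sigma_C\in\mathcal P$ in each fiber. There is $K_p>0$ such that, for measurable $f\ge0$,*
$$
\int_{\mathcal C_p^+}\int_{\mathfrak a}f(a\cdot\Sigma_C)\,da\,d\operatorname{vol}_{\rm QA}(C)
=K_p\int_{\mathfrak a_+}\mathbb E_U\{f(Ue^\Lambda U^T)J(\lambda,U)\}\,d\lambda. \tag{1}
$$
*If the $\lambda_i$ are distinct, then*
$$
J(\lambda,U)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big\{-\sum_e\frac{t_e^2}{2s_e^2}-\frac12\big|\operatorname{diag}\{UT(t)U^T\}\big|^2\Big\}\,dt. \tag{2}
$$

Formula (2) separates eigenvalues from eigenvectors. The eigenvectors now enter only through the diagonal of a rotated matrix.

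## 3 Volume growth and the large-dispersion regime

All results are expressed through one vector and one integer. We define these first.

### 3.1 The limiting profile

Let $k$ be the smallest positive integer with $k(k+1)/2\ge m$, and put
$$
\theta=\frac mk-\frac{k-1}2\in(0,1],\qquad \kappa=k+\theta.
$$
The *triangular case* is $\theta=1$, or equivalently $p-1=k(k+1)/2$. It occurs for $p=4,7,11,16,\dots$.

**Definition 1 (Profile and growth exponents).** For $p\ne5$, define $\xi\in\mathfrak a$ by
$$
2\xi_i=p+1-2i-(\kappa-i)_++(\kappa-p-1+i)_+ .
$$
For $p=5$, let $\xi=\frac25(2,1,0,-1,-2)$. Set $h_p=|\xi|$ and
$$
N_p=\begin{cases}p-k,& p-1\text{ not triangular},\\ p+1,& p-1\text{ triangular and }p\ge7,\\ 4,&p=4.\end{cases}
$$

**Table 1.** Profiles and exponents in small dimensions. The last column is the squared growth rate for covariance matrices.

| $p$ | $k$ | $\xi$ | $h_p^2$ | $N_p$ | $H^2$ |
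|---|---|---|---|---|---|
| 3 | 2 | $\frac14(1,0,-1)$ | $1/8$ | 1 | 2 |
| 4 | 2 | $\frac12(1,0,0,-1)$ | $1/2$ | 4 | 5 |
| 5 | 3 | $\frac25(2,1,0,-1,-2)$ | $8/5$ | 2 | 10 |
| 6 | 3 | $\frac16(7,4,1,-1,-4,-7)$ | $11/3$ | 3 | $35/2$ |
| 7 | 3 | $\frac12(3,2,1,0,-1,-2,-3)$ | $7$ | 8 | 28 |
| 8 | 4 | $\frac18(15,11,7,3,-3,-7,-11,-15)$ | $101/8$ | 4 | 42 |

Call a pair $(i,j)$ *long*, *critical* or *short* according as $j-i$ is greater than, equal to or less than $p-k$. There are $k(k-1)/2$ long pairs and $k$ critical pairs. Assign the weights $c_e=1,\theta,0$ to the three classes, respectively. For $p=5$, replace the weights of $(1,3),(2,4),(3,5)$ by $2/5,1/5,2/5$. In every case $\sum_ec_e=m$.

**Lemma 2 (Staircase structure).** *For all $\lambda\in\mathfrak a$,*
$$
\langle\xi,\lambda\rangle=\frac12\sum_e(1-c_e)\lambda_e. \tag{3}
$$
*The critical gaps of $\xi$ have a common value. If $p\ne4$, then $\xi$ is strictly decreasing, its long gaps are strictly above this value, and its short gaps are strictly below it. Moreover $0<h_p<H$, and for $p\notin\{3,5\}$,*
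$$
h_p^2=\frac{p(p^2-1)}{12}-(p-1)(p-k)+\frac{(p-1)^2}{2k}-\frac{k(k^2-1)}8. \tag{4}
$$

### 3.2 Geodesic balls and the normalizing constant

The first theorem identifies $h_p$ as the volume entropy and gives the polynomial correction.

**Theorem 1 (Exact order of volume growth).** *Fix $p\ge3$ and $\bar C\in\mathcal C_p^+$. For $r\ge1$,*
$$
\operatorname{vol}_{\rm QA}\{C:\rho(C,\bar C)\le r\}\asymp r^{(N_p-1)/2}e^{h_pr}.
$$

For $p=3$ the growth is purely exponential, with rate $1/\sqrt8$. This is one quarter of the covariance rate. Integrating the theorem against radial kernels gives the following.

**Corollary 1 (Normalization).** *Fix $p\ge3$ and $\bar C\in\mathcal C_p^+$.*

*(a) For $\sigma\ge1$, we have $Z(\bar C,\sigma)\asymp\sigma^{N_p}\exp(h_p^2\sigma^2/2)$.*

*(b) For $\beta>0$, the kernel $\exp\{-\beta\rho(C,\bar C)\}$ is integrable with respect to QA volume if and only if $\beta>h_p$.*

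### 3.3 The spectrum of a diffuse draw

The vector $\xi$ can be observed in the eigenvalues of the correlation matrix itself.

**Theorem 2 (Large-dispersion spectrum).** *Fix $p\ge3$ and $\bar C\in\mathcal C_p^+$. Let $C\sim\mathcal N^{\rm R}_{\rm QA}(\bar C,\sigma)$ have eigenvalues $\ell_1\ge\dots\ge\ell_p$. The following hold as $\sigma\to\infty$.*

*(a) For each $i$, $\ \log\ell_i=-(\xi_1-\xi_i)\sigma^2+O_P(\sigma)$.*

*(b) Put $D_i=\log(\ell_i/\ell_{i+p-k})$ for $1\le i\le k$. If $p-1$ is not triangular, then $D_i-D_j=O_P(1)$. If $p-1$ is triangular and $i\ne j$, then*
$$
\limsup_{\sigma\to\infty}\mathbb P(|D_i-D_j|\le\varepsilon\sigma)\lesssim\varepsilon\qquad(\varepsilon>0).
$$

*(c) The radial second moment is $\mathbb E\{\rho(C,\bar C)^2\}=h_p^2\sigma^4+O(\sigma^3)$.*

Since $\xi_1>\xi_2$, a diffuse draw approaches the set of rank-one matrices with entries $\pm1$. It does so along a specific route. For $p=3$, we have $\log\ell_2=-\sigma^2/4+O_P(\sigma)$, while $\ell_3/\ell_2^2$ stays bounded away from zero and infinity in probability.

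You (2026, Section 4.2) leaves open whether the radial second moment is unbounded in $\sigma$. Part (c) gives its leading term. Together with the monotonicity proved there, it shows that the profile scale equation has exactly one root whenever the sample second moment is positive.

## 4 The radial density

For a typical fixed $U$, the denominator $v$ is comparable to the product of the $m$ largest $s_e$ when all gaps are large. The difficulty is that $v$ is exponentially smaller near special eigenvector configurations, and these could dominate the average. This section controls their contribution.

### 4.1 Small diagonals under random rotation

For a nonzero traceless $T\in\mathbb S^n$, let
$$
\eta(T)=\operatorname{dist}(T^3,\mathbb RT)/\|T\|^3\in[0,1].
$$
For an orthogonal matrix $U$, let $\chi_\gamma(U)=\max_i|U_{i1}|^{-\gamma}\ge1$. This weight will transfer information from $\Sigma$ to $\pi(\Sigma)$.

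**Proposition 1 (Small-ball estimate).** *For $n\ge3$ and $\delta>0$ there is $\gamma>0$ such that*
$$
\mathbb E_U\big[\chi_\gamma(U)\,\mathbf 1\{|\operatorname{diag}(UTU^T)|\le\varepsilon\}\big]\lesssim(\varepsilon/\|T\|)^{n-1}\eta(T)^{-\delta}
$$
*for all $\varepsilon>0$ and all nonzero traceless $T\in\mathbb S^n$ with $\eta(T)>0$.*

For Hermitian matrices, the diagonal has the piecewise polynomial Duistermaat–Heckman density; see Coquereaux and Zuber (2020). Frumkin and Goldberger (2015) relate the real density to zonal polynomials. Our proof instead exposes one row of $U$ at a time. It is essential below that $\delta$ can be arbitrarily small.

### 4.2 Upper and lower bounds

Order the gaps as $\lambda_{(1)}\ge\dots\ge\lambda_{(d)}$, breaking ties arbitrarily. Call the first $m$ pairs *leading*, and set
$$
\psi(\lambda)=\frac12\sum_{l>m}\lambda_{(l)},\qquad g(\lambda)=\lambda_{(m)}-\lambda_{(m+1)}.
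$$
A set of pairs is a *star* if they all share an index. An *initial minor* of $U$ is a $j\times j$ minor taken from its first $j$ columns, for some $j$.

**Proposition 2 (Radial density).** *The following bounds are uniform over $\lambda\in\mathfrak a_+$ with distinct entries.*

*(a) For $0<\delta\le1/8$ there is $\gamma>0$ such that $\mathbb E_U(\chi_\gamma J)\lesssim e^{\psi+2\delta g}$. If the leading pairs are not a star, then also $\mathbb E_U(\chi_\gamma J)\lesssim(1+g)e^{\psi}$.*

*(b) There is a fixed compact set $\Omega\subset O(p)$, on which no initial minor vanishes, such that $\mathbb E_U(\mathbf 1_\Omega J)\gtrsim e^\psi$ whenever all gaps are at least one. If in addition no pair $(i,i+1)$ is leading, then $\mathbb E_U(\mathbf 1_\Omega J)\gtrsim(1+g)e^\psi$.*

These bounds explain the jump in $N_p$. In the nontriangular case, $\psi$ has a corner along the ray through $\xi$, which confines $k-1$ directions to bounded size. In the triangular case with $p\ge7$, the function $\psi$ is linear near that ray, and $g$ contributes a further factor of the radius.

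## 5 Discussion

A QA Gaussian with large dispersion expresses a strong preference about the spectrum. The center affects neither the leading profile nor the order of the normalizer. The small-dispersion approximation $\mathbb E(\rho^2)\approx d\sigma^2$ also eventually fails by a factor of order $\sigma^2$. Both facts matter when the scale is increased to obtain a vague prior.

The results hold for fixed dimension and center. We do not prove that $Z(\bar C,\sigma)\sigma^{-N_p}e^{-h_p^2\sigma^2/2}$ converges, and the constants are not explicit. The theorems therefore do not specify how large $\sigma$ must be for the profile to be numerically accurate. A limit law for the eigenvectors would be a natural step toward the leading constant.

# Supplementary Materials

## S1 Proofs

The lemmas and propositions are proved before the theorems that use them. We use one external inequality. If $P$ is a nonzero polynomial of degree at most $D$ and $\mu$ is a log-concave probability measure, then $\mu\{|P|\le t\}\lesssim(t/\|P\|_{L^2(\mu)})^{1/D}$ (Carbery and Wright, 2001). For standard Gaussian measure, or uniform measure on a fixed cube, equivalence of norms gives
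$$
\int|P|^{-s}\,d\mu\lesssim\|P\|^{-s},\qquad 0\le s\le1/(2D), \tag{S1}
$$
where $\|P\|$ is the norm of the coefficient vector. By compactness, $\|PQ\|\asymp\|P\|\|Q\|$ for polynomials of bounded degree.

### S1.1 Proof of Lemma 1

We compute the Jacobian of the orbit map and then apply two integration formulas.

The velocity of $a\in\mathfrak a$ at $\Sigma$ is $\{\operatorname{Diag}(a)\Sigma+\Sigma\operatorname{Diag}(a)\}/2$. With $Y=U^T\operatorname{Diag}(a)U$, its squared length is
$$
\sum_{i,j}Y_{ij}^2\cosh^2\frac{\lambda_i-\lambda_j}2=|a|^2+2\sum_es_e^2Y_e^2=|a|^2+\sum_es_e^2\langle w_e,a\rangle^2. \tag{S2}
$$
Each $w_e$ lies in $\mathfrak a$, so the fiber volume element is $v\,da$. The volume element of $\mathcal P$ is a constant multiple of $\prod_es_e\,d\lambda\,dU$, by the usual polar formula (Said et al., 2017). Integrating $f/v$ along the fibers of the submersion gives (1).

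Let $W$ have columns $w_e$. Sylvester's determinant identity gives
$$
J^{-2}=\det\{\operatorname{Diag}(s_e^{-2})+W^TW\}.
$$
Since $Wt=\operatorname{diag}\{UT(t)U^T\}$, formula (2) is the corresponding Gaussian integral. ∎

### S1.2 Proof of Lemma 2

The cases $p=3,4,5$ follow by substitution from Table 1, so assume $p\ge6$.

The coefficient of $\lambda_i$ in $\sum_e\lambda_e$ is $p+1-2i$. Counting pairs gives $\sum_{j>i}c_{ij}=(\kappa-i)_+$ and $\sum_{j<i}c_{ji}=(\kappa-p-1+i)_+$. This proves (3).

From $p\ge6$ and $p\ge k(k-1)/2+2$ we obtain $p\ge2k$. Equality occurs only for $p=6,8$, where $\theta<1$. Thus
$$
2\xi_i=\begin{cases}p+1-\kappa-i,&i\le k,\\ p+1-2i,&k<i\le p-k,\\ \kappa-i,&i>p-k,\end{cases}
$$
and this sequence is strictly decreasing. For $i\le k$ and $j>p-k$,
$$
2(\xi_i-\xi_j)=p+1-2\kappa+(j-i).
$$
This covers all long and critical pairs, and some short pairs. Every remaining pair spans a proper subinterval of the critical pair $(k,p)$ or $(1,p-k+1)$. The claims about gaps follow.

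Put $y_i=\kappa-i>0$ for $i\le k$. Then $0\le2\xi_i=p+1-2i-y_i$, which gives $h_p<H$ and
$$
4h_p^2=\frac{p(p^2-1)}3-2\sum_{i\le k}y_i\{2(p+1-2\kappa)+3y_i\}.
$$
Substituting $\kappa=m/k+(k+1)/2$, $\sum y_i=m$ and $\sum y_i^2=m^2/k+k(k^2-1)/12$ gives (4). ∎

### S1.3 An estimate for one row

The induction for Proposition 1 needs a weighted bound near the null cone of $T$. Let $T\in\mathbb S^n$ be traceless with $\|T\|=1$, and let $u$ be uniform on the unit sphere. In an orthonormal basis beginning with $u$, write
$$
T=\begin{pmatrix}q&b^T\\ b&T'\end{pmatrix},\qquad q=u^TTu,\qquad\zeta=\|T'\|. \tag{S3}
$$

**Lemma 3 (One-row estimate).** *Let $n\ge3$ and $\delta>0$. For every sufficiently small $\gamma>0$,*
$$
\mathbb E\big[\mathbf 1\{|q|\le\varepsilon\}\,\zeta^{-(n-2)}|u^TMu|^{-\gamma}\big]\lesssim\varepsilon\,\eta(T)^{-\delta}\operatorname{dist}(M,\mathbb RT)^{-\gamma},
$$
*uniformly over $0<\varepsilon\le1$, all such $T$ with $\eta(T)>0$, and symmetric $M\notin\mathbb RT$.*

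*Proof.* Take $T=\operatorname{Diag}(\tau_1,\dots,\tau_n)$ with nonincreasing entries, so that $\tau_1\asymp-\tau_n\asymp1$. Write $\eta=\eta(T)$ and $\nu=\max_{1<i<n}|\tau_i|$. Since $|\tau_1+\tau_n|\le n\nu$, we have $\eta\le\|T^3-\tau_1^2T\|\lesssim\nu$. Cauchy interlacing gives $\nu\le\zeta$.

In (S3), $q=-\operatorname{tr}T'=O(\zeta)$ and $2|b|^2=1-q^2-\zeta^2$. Hence $T^2u=u/2+O(\zeta)$. For $1<i<n$, the $i$th coordinate of $T^2u$ is $\tau_i^2u_i=O(\zeta)$, so $|u_i|\lesssim\zeta$. Combining these lower bounds for $\zeta$ gives, for fixed $\alpha\in(0,1)$,
$$
\zeta^{-(n-2)}\lesssim\eta^{-n\alpha}\prod_{1<i<n}|u_i|^{\alpha-1}.
$$
Insert this bound and write $u=z/|z|$, with $z$ uniform in the unit ball. Replacing $u$ by $z$ throughout can only increase the resulting integrand.

Let $z'=(z_2,\dots,z_{n-1})$ and
$$
x=\sqrt{\tau_1}\,z_1+\sqrt{-\tau_n}\,z_n,\qquad y=\sqrt{\tau_1}\,z_1-\sqrt{-\tau_n}\,z_n,\qquad Q(z')=\sum_{1<i<n}\tau_iz_i^2.
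$$
The linear map $z\mapsto(x,y,z')$ and its inverse are uniformly bounded, and $|x|,|y|\le2$. Replace $y$ by $t=z^TTz=xy+Q$. Since $|t-Q|\le2|x|$, the Jacobian satisfies $|x|^{-1}\lesssim|x|^{\beta-1}|t-Q|^{-\beta}$ for fixed $\beta\in(0,1)$.

Subtracting a multiple of $T$ removes the $xy$ term from $M$. Thus
$$
z^TMz=M_0t+M_1x^2+M_2y^2+xL_1(z')+yL_2(z')+Q_1(z'),
$$
with scalars $M_i$, linear forms $L_i$ and a quadratic form $Q_1$. The terms after $M_0t$ have coefficient norm $\gtrsim\operatorname{dist}(M,\mathbb RT)$. For fixed $t$, the quantity $x^2z^TMz$ equals the polynomial
$$
P_t(x,z')=M_1x^4+x^3L_1+x^2(M_0t+Q_1)+x(t-Q)L_2+M_2(t-Q)^2.
$$
We have $\|t-Q\|\ge\nu\gtrsim\eta$. Reading off the powers of $x$ therefore gives
$$
\|P_t\|\gtrsim\eta^2\operatorname{dist}(M,\mathbb RT).
$$

The required expectation is now at most a constant times
$$
\eta^{-n\alpha}\int_{-\varepsilon}^{\varepsilon}\int_{[-2,2]^{n-1}}|x|^{\beta-1}f_t(z')\,|P_t|^{-\gamma}\,dx\,dz'\,dt,\qquad
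f_t=|t-Q|^{-\beta}\prod_{1<i<n}|z_i|^{\alpha-1}.
$$
The last product belongs to $L^{1+\alpha}$. Choose $\beta\le\alpha/2$ sufficiently small. Hölder's inequality and (S1) then give $\|f_t\|_{L^{1+\alpha/2}}\lesssim\eta^{-\beta}$.

The factor $|x|^{\beta-1}$ belongs to $L^{1+\beta}$ and involves a separate variable. Hence $|x|^{\beta-1}f_t$ has $L^{1+\beta}$ norm $\lesssim\eta^{-\beta}$. If $\gamma(1+\beta)/\beta\le1/8$, a second use of Hölder's inequality and (S1) bounds the expectation by a constant times
$$
\varepsilon\,\eta^{-n\alpha-\beta-2\gamma}\operatorname{dist}(M,\mathbb RT)^{-\gamma}.
$$
Choosing $\alpha\le\delta/(n+1)$ completes the proof. ∎

### S1.4 Proof of Proposition 1

We condition on the first row and use induction on $n$. By scaling, assume $\|T\|=1$. By row symmetry, it suffices to use the weight $|U_{11}|^{-\gamma}$. This weight is integrable for $\gamma<1$, so we may also assume $\varepsilon\le1$.

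For traceless $X\neq0$, define the degree-eight polynomial
$$
G(X)=\operatorname{tr}(X^2)\operatorname{tr}(X^6)-\{\operatorname{tr}(X^4)\}^2=\|X\|^8\eta(X)^2. \tag{S4}
$$
Since $I$ is orthogonal to $X$, we have $|\operatorname{tr}X^3|\le\sqrt n\,\eta(X)\|X\|^3$. In particular, $G$ is not identically zero for $n\ge3$.

We first note that the proposition in dimension $n$ implies, for every $\delta>0$,
$$
\mathbb P\{|\operatorname{diag}(UTU^T)|\le\varepsilon\}\lesssim\varepsilon^{n-1}\{\eta(T)+\varepsilon\}^{-\delta}, \tag{S5}
$$
even if $\eta(T)=0$. Indeed, the polynomial $X\mapsto G(T+\varepsilon X)$ has top-degree part $\varepsilon^8G(X)$. Some traceless $X$ with $\|X\|\le1/2$ therefore satisfies $\eta(T+\varepsilon X)\gtrsim\varepsilon^4$. Applying the proposition to $T+\varepsilon X$, with radius $2\varepsilon$ and exponent $\delta/4$, gives the bound $\varepsilon^{n-1-\delta}$. This proves (S5) when $\eta(T)\le\varepsilon$, and the other case is immediate.

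Let $u^T$ be the first row of $U$, and let $T_u$ be the traceless part of $T'$ in (S3). Given $u$, the other rows form a Haar basis of $u^\perp$. The event in the proposition forces $|q|\le\varepsilon$. It also forces the rotated diagonal of $T_u$ to have norm at most $\varepsilon$, because centering a vector does not increase its norm. Denote the conditional probability of this second event by $\varphi(u)$.

Put $M=I$ if $n=3$, and $M=\operatorname{tr}(T^3)I-3T^3$ if $n\ge4$. For any fixed $\gamma>0$, we claim that
$$
\varphi(u)\lesssim(\varepsilon/\zeta)^{n-2}|u^TMu|^{-\gamma}\qquad\text{when }|q|\le\varepsilon. \tag{S6}
$$
Here $\zeta\le\|T_u\|+\varepsilon$ and $|u^TMu|\le4$. The claim is therefore trivial if $\|T_u\|\le\varepsilon$. Otherwise $\zeta\le2\|T_u\|\le2$.

For $n=3$, the rotated diagonal has norm $\|T_u\||\cos\phi|$ with a uniform angle $\phi$, which gives (S6). For $n\ge4$, block multiplication gives
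$$
\operatorname{tr}T^3=\operatorname{tr}(T'^3)+3b^TT'b+O(|q|),\qquad u^TT^3u=b^TT'b+O(|q|).
$$
Consequently $u^TMu=\operatorname{tr}T_u^3+O(\varepsilon)$, and
$$
|u^TMu|\lesssim\eta(T_u)+\varepsilon/\|T_u\|.
$$
Apply (S5) in dimension $n-1$ to $T_u/\|T_u\|$, with radius $\varepsilon/\|T_u\|$ and exponent $\gamma$. This proves (S6).

The map $X\mapsto\operatorname{tr}(X)I-3X$ multiplies $I$ by $n-3$ and traceless matrices by $-3$. Hence $\operatorname{dist}(M,\mathbb RT)\ge\eta(T)$ for $n\ge4$, and the same bound is clear for $n=3$. The matrix $E=\operatorname{Diag}(1,0,\dots,0)$ satisfies $U_{11}^2=u^TEu$ and $\operatorname{dist}(E,\mathbb RT)\ge n^{-1/2}$. Finally,
$$
|u^TMu|^{-\gamma}|U_{11}|^{-\gamma}\le|u^TMu|^{-2\gamma}+|u^TEu|^{-\gamma}.
$$
Multiply (S6) by $|U_{11}|^{-\gamma}$ and integrate over $|q|\le\varepsilon$. Apply Lemma 3 to both terms, with $\delta/2$ in place of $\delta$ and a sufficiently small $\gamma\le\delta/4$. The result is $\lesssim\varepsilon^{n-1}\eta(T)^{-\delta}$. ∎

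### S1.5 Proof of Proposition 2

Both parts decompose a Gaussian integral into dyadic shells. Put $S_e=e^{\lambda_e/2}\ge\max(1,s_e)$ and $S_{(l)}=e^{\lambda_{(l)}/2}$.

*Upper bounds.* Use $e^{-x^2/2}=\int_x^\infty\varepsilon e^{-\varepsilon^2/2}d\varepsilon$ in (2). Proposition 1 gives
$$
\mathbb E_U(\chi_\gamma J)\lesssim\int_{\mathbb R^d}\exp\Big(-\sum_e\frac{t_e^2}{2S_e^2}\Big)|t|^{-m}\eta\{T(t)\}^{-\delta}\,dt. \tag{S7}
$$

Let $F$ be a set of pairs that is not a star, and put $S_F=\min_{e\in F}S_e$. Then $F$ contains a triangle or two disjoint pairs. A triangle supports a matrix with $\operatorname{tr}T^3\ne0$. Two disjoint pairs support a matrix with nonzero eigenvalues $\pm1,\pm2$. In either case $\eta>0$. Thus $G\{T(t)\}$ contains a monomial involving only the variables in $F$. This also shows that $\eta\{T(t)\}>0$ almost everywhere, as needed in (S7).

Consider the shell $R\le|t|<2R$, and put $B_e=\min(S_e,R)$. On this shell, replacing $S_e$ by $B_e$ in the exponential changes it by a factor of at most $e^2$. Also $\eta\{T(t)\}^2\asymp G\{T(t/R)\}$. After substituting $t_e=B_ez_e$, this polynomial in $z$ has coefficient norm $\gtrsim\min(1,S_F/R)^8$. By (S1) with $s=\delta/2$, the shell contributes at most a constant times
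$$
R^{-m}\Big(\prod_eB_e\Big)\max(1,R/S_F)^{4\delta}
\le e^\psi\min\Big(1,\frac R{S_{(m+1)}},\frac{S_{(m)}}R\Big)\max(1,R/S_F)^{4\delta}.
$$

Sum over $R\in2^{\mathbb Z}$. The first $m+1$ pairs are never a star, since a star has at most $m$ pairs. With this choice of $F$, the sum is
$$
\lesssim e^\psi(S_{(m)}/S_{(m+1)})^{4\delta}=e^{\psi+2\delta g}.
$$
If the leading pairs are not a star, take them as $F$. Then $S_F=S_{(m)}$, and the sum is $\lesssim(1+g)e^\psi$.

*Lower bounds.* Choose $a^0\in\mathfrak a$ with distinct entries and $|a^0|=3/2$. Obtain $U^0$ by applying Gram–Schmidt to the entrywise powers $\mathbf 1,a^0,\dots,(a^0)^{p-1}$. Its initial minors are nonzero multiples of Vandermonde determinants. By the three-term recurrence for orthogonal polynomials, $Y^0=(U^0)^T\operatorname{Diag}(a^0)U^0$ is tridiagonal. Let $\Omega$ be a compact neighborhood of $U^0$ on which no initial minor vanishes.

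The Cauchy–Binet formula gives $v\lesssim\prod_{l\le m}S_{(l)}$, because the $w_e$ lie in an $m$-dimensional space. If all gaps are at least one, then $s_e\asymp S_e$. Hence $J\gtrsim e^\psi$ pointwise, which proves the first lower bound.

For the second, (S2) gives
$$
v^{-1}=(2\pi)^{-m/2}\int_{\mathfrak a}\exp\Big(-\frac{|a|^2}2-\sum_es_e^2Y_e^2\Big)\,da.
$$
The map $(U,a)\mapsto Y$ is a local diffeomorphism into the traceless symmetric matrices at $(U^0,a^0)$, since $a^0$ has distinct entries. By assumption, $Y^0_e=0$ for every leading pair.

Let $S_{(m+1)}\le R\le S_{(m)}$. It follows that the set
$$
\{(U,a):U\in\Omega,\ 1<|a|<2,\ |Y_e|\le R/S_e\text{ for all leading }e\}
$$
has measure $\gtrsim R^m/\prod_{l\le m}S_{(l)}$. For $(U,a)$ in this set, the Gaussian integrand at $(U,a/R)$ is bounded below by a positive constant. Therefore the shell $1/R<|a|<2/R$ contributes $\gtrsim1/\prod_{l\le m}S_{(l)}$ to $\mathbb E_U(\mathbf 1_\Omega/v)$.

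The admissible values $R=2^jS_{(m+1)}$ give $\gtrsim1+g$ disjoint shells. Multiplying their total contribution by $\prod_es_e$ proves the claim. ∎

### S1.6 Proof of Theorem 1

We compare quotient balls with radial integrals, bound the radial density around the ray through $\xi$, and integrate. Let $V(r)$ be the volume of the ball around $I$, and write $h=h_p$. A ball around $\bar C$ lies between the balls around $I$ of radii $r\pm\rho(\bar C,I)$. It therefore suffices to estimate $V(r)$ for large $r$.

*Reduction to radial integrals.* We claim that
$$
\int_{\lambda\in\mathfrak a_+,\ r-2\le|\lambda|\le r}\mathbb E_U(\mathbf 1_\Omega J)\,d\lambda\ \lesssim\ V(r)\ \lesssim\int_{\lambda\in\mathfrak a_+,\ |\lambda|\le r+1}\mathbb E_U(J)\,d\lambda. \tag{S8}
$$
Take $\Sigma_C$ nearest to $I$ in its fiber. The action is isometric and moves $I$ by $|a|$, so the affine-invariant distance satisfies
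$$
d_{\rm AI}(a\cdot\Sigma_C,I)\le\rho(C,I)+|a|. \tag{S9}
$$
Apply (1) to the indicator of $\{|\lambda|\le r+1\}$ and retain only $|a|\le1$. This gives the upper bound.

For the lower bound, let
$$
A_r=\{Ue^\Lambda U^T:U\in\Omega,\ \lambda\in\mathfrak a_+,\ r-2\le|\lambda|\le r\}.
$$
Take $\Sigma\in A_r$, and let $\mu\in\mathfrak a_+$ be the log-spectrum of $a\cdot\Sigma$. Write $a^\downarrow$ for the decreasing rearrangement of $a$. Consider the principal minor of $a\cdot\Sigma$ indexed by the $j$ largest entries of $a$. Interlacing bounds it above by $e^{\mu_1+\dots+\mu_j}$. Cauchy–Binet and the lower bound on initial minors over $\Omega$ bound it below. Thus, for a constant $K$,
$$
\sum_{i\le j}\mu_i\ge\sum_{i\le j}(\lambda_i+a_i^\downarrow)-K.
$$
Multiplying by $\lambda_j-\lambda_{j+1}$ and summing over $j<p$ gives
$$
\langle\mu,\lambda\rangle\ge|\lambda|^2+\langle a^\downarrow,\lambda\rangle-2K|\lambda|.
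$$
Moreover, $\langle a^\downarrow,\lambda\rangle=p^{-1}\sum_ea^\downarrow_e\lambda_e\ge p^{-2}|a||\lambda|$, using only the pair $(1,p)$. Hence $|\mu|\ge|\lambda|+p^{-2}|a|-2K$.

If $a\cdot\Sigma$ also belongs to $A_r$, then $|a|\le p^2(2K+2)$. So $A_r$ meets each fiber in a set of uniformly bounded $da$-measure, and it projects into the ball of radius $r$. Formula (1) now gives the lower bound in (S8).

*An envelope for the radial density.* Put $\Delta(\lambda)=\langle\xi,\lambda\rangle-\psi(\lambda)$. For every $t\in[\lambda_{(m+1)},\lambda_{(m)}]$, equation (3) and $\sum_e c_e=m$ give
$$
2\Delta(\lambda)=\sum_e\{(1-c_e)(\lambda_e-t)_++c_e(t-\lambda_e)_+\}\ge0. \tag{S10}
$$
Let $\operatorname{osc}(\lambda)$ be the largest critical gap minus the smallest. The critical pairs form a forest, so their gaps are linearly independent on $\mathfrak a$. Thus $\operatorname{osc}$ is a seminorm whose kernel has codimension $k-1$. The kernel contains $\xi$ by Lemma 2.

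In the nontriangular case, every critical pair has $0<c_e<1$. Using both endpoints for $t$ in (S10) gives $\Delta\ge c_0(g+\operatorname{osc})$ for some $c_0>0$.

In the triangular case, the $m$ pairs of weight one include the disjoint pairs $(1,p-1)$ and $(2,p)$. If the leading pairs form a star, one of them must therefore have weight zero. Taking $t=\lambda_{(m+1)}$ then gives $2\Delta\ge g$.

Apply Proposition 2(a) with a sufficiently small $\delta$. In all cases we obtain
$$
\mathbb E_U(\chi_\gamma J)\lesssim e^{\langle\xi,\lambda\rangle}\omega(\lambda), \tag{S11}
$$
where $\omega=e^{-c_0\operatorname{osc}}$ in the nontriangular case and $\omega=1+g$ in the triangular case. The function $g$ is Lipschitz and positively homogeneous on $\mathfrak a$, and $g(\xi)=0$ when $p=4$. Hence, for $x\ge0$ and $z\in\mathfrak a$,
$$
\omega(x\xi+z)\lesssim\begin{cases}e^{-c_0\operatorname{osc}(z)},&p-1\text{ not triangular},\\ 1+x+|z|,&p-1\text{ triangular and }p\ge7,\\ 1+|z|,&p=4.\end{cases} \tag{S12}
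$$

*Upper bound.* Write $\lambda=x\xi/h+z$, with $z$ in the $(p-2)$-dimensional space $\mathfrak a\cap\xi^\perp$. If $\lambda\in\mathfrak a_+$ and $|\lambda|\le r$, then $0\le x\le r-|z|^2/(2r)$. Integrating (S11) in $x$ leaves $e^{hr}$ times the integral of $e^{-h|z|^2/(2r)}$ against
$$
e^{-c_0\operatorname{osc}(z)},\qquad 1+r+|z|,\qquad\text{or}\qquad1+|z|.
$$
These integrals are $O(r^{(p-1-k)/2})$, $O(r^{p/2})$ and $O(r^{3/2})$, respectively. In each case the exponent is $(N_p-1)/2$. Since $\chi_\gamma\ge1$, the upper bound follows from (S8).

*Lower bound.* Restrict to $r-2\le x\le r-1$ and $|z|\le\sqrt r$. Then $r-2\le|\lambda|\le r$ and $e^{\langle\xi,\lambda\rangle}\asymp e^{hr}$. If $p\ne4$ and $r$ is large, Lemma 2 shows that all gaps exceed one. It also shows that the long, critical and short gaps are separated by amounts of order $r$.

In the nontriangular case, impose also $\operatorname{osc}(z)\le1$. This region has volume $\asymp r^{(p-1-k)/2}$. The gap $\lambda_{(m)}$ is critical, so (S10) gives $\Delta\le k/2$. Proposition 2(b) bounds the integrand in (S8) below by a multiple of $e^{hr}$.

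In the triangular case with $p\ge7$, the leading pairs are exactly those with $j-i\ge p-k$. None is of the form $(i,i+1)$. Also $\Delta=0$ and $g\asymp r$. The integrand is therefore $\gtrsim re^{hr}$ on a region of volume $\asymp r^{(p-2)/2}$.

For $p=4$, impose $z_{23}-|z_{12}-z_{34}|\ge\sqrt r$, where double subscripts denote gaps. The inequality is strict at $z=\sqrt{r/2}\,(0,1,-1,0)$, so the region has volume $\asymp r$. For large $r$, we have $\lambda_{12},\lambda_{34}\asymp r$ and $\lambda_{23}\asymp\sqrt r$. The leading pairs are $(1,4),(1,3),(2,4)$, so $\Delta=0$ and
$$
g=\lambda_{23}-|\lambda_{12}-\lambda_{34}|\ge\sqrt r.
$$
The integrand is $\gtrsim\sqrt r\,e^{hr}$.

In all three cases, (S8) gives $V(r)\gtrsim r^{(N_p-1)/2}e^{hr}$. ∎

### S1.7 Proof of Corollary 1

Both statements follow by integrating ball volumes. Let $V_{\bar C}(r)$ be the volume in Theorem 1. Then
$$
Z(\bar C,\sigma)=\sigma^{-2}\int_0^\infty rV_{\bar C}(r)e^{-r^2/(2\sigma^2)}\,dr.
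$$
The range $r\le1$ contributes $O(1)$. Completing the square shows that the remainder has order
$$
\sigma^{-2}e^{h_p^2\sigma^2/2}\int_1^\infty r^{(N_p+1)/2}e^{-(r-h_p\sigma^2)^2/(2\sigma^2)}\,dr\asymp\sigma^{N_p}e^{h_p^2\sigma^2/2}.
$$
The Laplace kernel has integral $\beta\int_0^\infty V_{\bar C}(r)e^{-\beta r}dr$. Since $N_p\ge1$, this is finite exactly when $\beta>h_p$. ∎

### S1.8 Proof of Theorem 2

We lift $C$ to a nearly shortest covariance representative and apply (S11). The matching lower bound on $Z$ turns that envelope into probability bounds. Assume $\sigma\ge1$.

Given $C$, draw $\Sigma$ uniformly with respect to $da$ from the part of its fiber where $|\lambda|\le\rho(C,I)+1$. This set has finite measure by properness, and its measure is bounded below by (S9). Choose the column signs of $U$ uniformly. By (1), the density of $(\lambda,U)$ is at most a constant times
$$
Z(\bar C,\sigma)^{-1}e^{-\rho(C,\bar C)^2/(2\sigma^2)}J(\lambda,U).
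$$

The quantities $\rho(C,\bar C)$ and $|\lambda|$ differ by at most $R_0=1+\rho(\bar C,I)$. In particular, $\rho(C,\bar C)^2\ge|\lambda|^2-2R_0|\lambda|$. With $z=\lambda-\sigma^2\xi$, this yields
$$
-\frac{\rho(C,\bar C)^2}{2\sigma^2}+\langle\xi,\lambda\rangle\le\frac{h_p^2\sigma^2}2-\frac{|z|^2}{4\sigma^2}+R_0h_p+R_0^2.
$$
Corollary 1 and (S11) therefore give, for every measurable $f\ge0$,
$$
\mathbb E\{f(z)\chi_\gamma(U)\}\lesssim\sigma^{-N_p}\int_{\mathfrak a}f(z)e^{-|z|^2/(4\sigma^2)}\omega(\sigma^2\xi+z)\,dz. \tag{S13}
$$

By (S12), the integral is $O(\sigma^{N_p})$ for $f=1$ and for $f=|z|^2/\sigma^2$. In the nontriangular case, the same holds for $f=\operatorname{osc}$. Thus
$$
\mathbb E\chi_\gamma(U)=O(1),\qquad\mathbb E|z|^2=O(\sigma^2),
$$
and $\mathbb E\operatorname{osc}(\lambda)=O(1)$ in the nontriangular case. Since $\rho(C,\bar C)=h_p\sigma^2+O(1+|z|)$, part (c) follows.

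The diagonal entries of $\Sigma$ satisfy $U_{j1}^2e^{\lambda_1}\le\Sigma_{jj}\le e^{\lambda_1}$. The min–max principle applied to $C=\pi(\Sigma)$ gives
$$
0\le\log\ell_i-(\lambda_i-\lambda_1)\le\frac2\gamma\log\chi_\gamma(U)=O_P(1).
$$
This proves part (a). It also shows that $D_i$ differs from the critical gap $\lambda_i-\lambda_{i+p-k}$ by $O_P(1)$. The nontriangular assertion in (b) now follows from the bound on $\operatorname{osc}(\lambda)$.

In the triangular case, the critical gaps of $\xi$ are still equal. Hence $D_i-D_j=L(z)+O_P(1)$ for a nonzero linear form $L$ on $\mathfrak a$. Take $f=\mathbf 1\{|L(z)|\le2\varepsilon\sigma\}$ in (S13) and substitute $z=\sigma y$. By (S12),
$$
\mathbb P\{|L(z)|\le2\varepsilon\sigma\}\lesssim\int_{|L(y)|\le2\varepsilon}(1+|y|)e^{-|y|^2/4}\,dy\lesssim\varepsilon.
$$
The $O_P(1)$ term exceeds $\varepsilon\sigma$ in absolute value with probability tending to zero. This completes the proof. ∎
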